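# A short proof that the Raghavan–Syed algorithm solves discounted stochastic games of perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Syed proved that their policy-improvement algorithm never cycles and stops at an optimal pair in every finite zero-sum discounted stochastic game of perfect information. We derive their theorem from one telescoping sum, by looking at a highest point of a supposed cycle. The proof uses no induction, best replies or existence theorem. A three-state example shows that cycling can occur if neither player has priority.

**Key words.** stochastic games – perfect information – policy improvement – cycling

## 1. Introduction

A discounted stochastic game, in the sense of Shapley [1953], has a finite state set $S$ and, at each state $t$, finite nonempty action sets $A(t)$ for player I and $B(t)$ for player II. We call $c=(a,b)\in A(t)\times B(t)$ a *choice* at $t$. When this choice is made, II pays I the amount $r(t,c)$, and the next state is $u$ with probability $p(u\mid t,c)$. Strategies may be randomized and may depend on the entire past.

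Fix $0\le\beta<1$. Strategies $\pi,\rho$ and an initial state $t_0$ generate a random play $t_0,c_0,t_1,c_1,\dots$, with payoff

$$\phi_\beta(\pi,\rho)(t_0)=E\sum_{n=0}^{\infty}\beta^n r(t_n,c_n).\tag{1.1}$$

Payoffs are vectors indexed by the initial state and are compared coordinatewise. We call $(\pi^*,\rho^*)$ *optimal* if

$$\phi_\beta(\pi,\rho^*)\le\phi_\beta(\pi^*,\rho^*)\le\phi_\beta(\pi^*,\rho)\quad\text{for all }\pi,\rho.\tag{1.2}$$

The game has *perfect information* if there is no state at which both players have two or more actions.

For a single player the problem is a Markov decision process (MDP), solved by the policy improvement of Howard [1960] and Blackwell [1962]. Raghavan and Syed [2003] extended the method to games of perfect information. In their algorithm both players change one action at a time, and II moves only when I cannot improve. The payoff therefore both rises and falls. Their Theorem 1 says that the algorithm nevertheless reaches an optimal pair without cycling. They prove it by induction over subgames, using Shapley's existence theorem and MDP theory.

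A shorter route is to regard the algorithm as a form of *strategy iteration* (Hoffman and Karp [1966], Denardo [1967], Rao, Chandrasekaran and Nair [1973]). An inner loop finds a best reply for one player, and an outer loop improves the other player's strategy. The simplest such analysis known to us, and the work closest to ours, is that of Hansen, Miltersen and Zwick [2013]. See also Akian and Gaubert [2013] and, for a wider class of games, Bourque and Raghavan [2014].

**A description of the proof.** We do not separate the two loops. On a supposed cycle we take a pair with maximal payoff and look back to the most recent move of player II. A classical identity shows that the payoff just before that move was higher still, which is absurd. The same identity gives (1.2) at the terminal pair.

The whole proof is in Section 3 and invokes no outside result. Section 4 says what it borrows and what it saves. The last two sections concern the role of player I's priority.

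## 2. Perfect information games

From now on the game has perfect information. A state $t$ *belongs to I* if $|A(t)|>1$, and *belongs to II* if $|B(t)|>1$. At any other state there is only one choice.

By a *pair* we mean a pair $x=(f,g)$ of pure stationary strategies. It makes the choice $x(t)=(f(t),g(t))$ at every visit to $t$. There are finitely many pairs. For vectors, $v\prec w$ means $v\le w$ and $v\ne w$.

Let $y$ be obtained from $x$ by replacing $x(t)$ with $c$ at a single state $t$. We say that, for $x$, the choice $c$ at $t$ is

- *raising* if $\phi_\beta(x)\prec\phi_\beta(y)$,
- *neutral* if $\phi_\beta(y)=\phi_\beta(x)$,
- *lowering* if $\phi_\beta(y)\prec\phi_\beta(x)$.

The move from $x$ to $y$ is an *adjacent improvement for I* if $t$ belongs to I and $c$ is raising. It is an *adjacent improvement for II* if $t$ belongs to II and $c$ is lowering. These are the improvements of types I and II in Raghavan and Syed [2003].

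## 3. Algorithm

1. Start from any pair.
2. If I has an adjacent improvement, make one. If I has none and II has one, make one for II. Repeat this step as long as possible.
3. Return the current pair.

*Remark 1.* Raghavan and Syed select the lexicographically first improvement of the player who is to move. We allow any selection, so their algorithm is included.

**Lemma 1.** *Fix a pair $x$, let $v=\phi_\beta(x)$, and put*

$$d_x(t,c)=r(t,c)+\beta\sum_{u\in S}p(u\mid t,c)\,v(u)-v(t).$$

*Then for all strategies $\pi,\rho$ and every initial state $t_0$,*

$$\phi_\beta(\pi,\rho)(t_0)-\phi_\beta(x)(t_0)=E\sum_{n=0}^{\infty}\beta^n d_x(t_n,c_n),\tag{3.1}$$

*the play being generated by $\pi,\rho$. Moreover, a choice $c$ at $t$ is raising, neutral or lowering for $x$ according as $d_x(t,c)$ is positive, zero or negative.*

*Proof.* Given the play up to $c_n$, the state $t_{n+1}$ has law $p(\cdot\mid t_n,c_n)$. Hence

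$$E\,d_x(t_n,c_n)=E\,[\,r(t_n,c_n)+\beta v(t_{n+1})-v(t_n)\,].$$

Multiply by $\beta^n$ and add. As $v$ is bounded and $\beta<1$, the terms in $v$ telescope to $-v(t_0)$. This is (3.1).

Conditioning on the first transition under $x$ gives $d_x(u,x(u))=0$ for every state $u$. Now apply (3.1) to the pair obtained from $x$ by using $c$ at $t$. Every $d_x(t_n,c_n)$ is either $0$ or $d_x(t,c)$, and the first is $d_x(t,c)$ when $t_0=t$. The last assertion follows. □

**Theorem 1** (Raghavan and Syed). *In a finite zero-sum stochastic game of perfect information with $0\le\beta<1$, the algorithm never visits a pair twice, and so it stops. Its terminal pair admits no adjacent improvement for either player and is optimal in the sense of (1.2).*

*Proof.* Suppose that part of the path is a cycle. Choose a pair $z$ on the cycle whose payoff is maximal with respect to $\prec$. The move out of $z$ cannot raise the payoff, so it is a move of II. Walking backwards round the cycle from $z$, we therefore meet a move of II. Let the first one met start from the pair $x$ and change the state $\tau$.

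Player I had no improvement at $x$, so Lemma 1 gives $d_x(t,z(t))\le0$ at the states of I. Only I has moved since the change at $\tau$. Thus $z(\tau)$ is still the lowering choice made by II, and $d_x(\tau,z(\tau))<0$. At all remaining states $z$ agrees with $x$, and $d_x(t,z(t))=0$. By (3.1), $\phi_\beta(z)\le\phi_\beta(x)$, with strict inequality for the initial state $\tau$. This contradicts the choice of $z$.

As there are finitely many pairs, the algorithm stops at some $x^*=(f^*,g^*)$, and by step 2 neither player has an adjacent improvement there. By Lemma 1, $d_{x^*}\le0$ at the states of I and $d_{x^*}\ge0$ at the states of II. Also $d_{x^*}$ vanishes on the choices of $x^*$. Take $x=x^*$ in (3.1). Under $(\pi,g^*)$ the play departs from $x^*$ only at states of I, so every term is at most $0$. Under $(f^*,\rho)$ it departs only at states of II, so every term is at least $0$. This is (1.2). □

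*Remark 2.* The existence of optimal pure stationary strategies, which the original proof takes from Shapley, is here a consequence.

## 4. The connection with earlier proofs

The tools above are old. Identity (3.1) is the computation behind Howard's method. For stationary strategies it is Lemma 3.6 of Hansen, Miltersen and Zwick [2013], and it is often called the performance difference lemma (Kakade and Langford [2002]). The sign test in Lemma 1 is also standard. Our inequality $\phi_\beta(z)\prec\phi_\beta(x)$ uses the sign pattern of Lemma 5.1 of Hansen, Miltersen and Zwick. Mei, Sun and Ye [2026, Lemma 4] adapt that lemma to single changes in deterministic games. Choosing an extreme element of a supposed cycle is familiar from Bland [1977], where the element is an index.

What we contribute is a shorter argument from these tools. To obtain Theorem 1 along the lines of Hansen, Miltersen and Zwick, one proceeds as follows.

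1. Express payoffs through the nonnegative inverse of $I-\beta Q$, where $Q$ is the transition matrix of a pair, and derive the optimality condition (their Lemmas 3.1–3.7).
2. Show that each run of moves by I ends, and that it ends at a best reply.
3. Show that the payoffs at successive best replies are monotone (Lemma 5.1).
4. Show that they cannot be equal before termination (Lemma 5.2).
5. Pass from pure stationary opponents to arbitrary ones, by MDP theory.

Lemma 1 replaces the first step and needs no matrix inverse. The second step is not needed: the maximality of $z$ excludes cycles of one player and of both players at once, and no strategy is ever shown to be a best reply along the way. The third and fourth steps become one use of (3.1), with strictness read from its first term. The fifth step is not needed, because (3.1) already holds for all strategies.

The original proof is further from ours. Its induction on the number of actions, its splitting of the game at the last state, its two lemmas on values and its use of the lexicographic order all disappear.

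## 5. An example

The only feature of the search used in Section 3 is that II waits until I has no improvement. This requirement cannot simply be dropped. Let $\beta=0.9$ in the following deterministic game. Each entry gives the reward and the next state.

| State | Player | Action 1 | Action 2 |
|---|---|---|---|
| 1 | I | $0$, to 1 | $-19$, to 3 |
| 2 | I | $0$, to 1 | $-5$, to 2 |
| 3 | II | $0$, to 1 | $30$, to 2 |

We write a pair as $(f(1),f(2);g(3))$. The eight pairs have the following payoffs.

| Pair | $\phi_\beta$ |
|---|---|
| $x_1=(2,1;1)$ | $(-100,-90,-90)$ |
| $x_2=(2,2;1)$ | $(-100,-50,-90)$ |
| $x_3=(1,2;1)$ | $(0,-50,0)$ |
| $x_4=(1,2;2)$ | $(0,-50,-15)$ |
| $x_5=(1,1;2)$ | $(0,0,30)$ |
| $x_6=(2,1;2)$ | $(8000,7200,14610)/271$ |
| $x_7=(2,2;2)$ | $(-32.5,-50,-15)$ |
| $x^*=(1,1;1)$ | $(0,0,0)$ |

From $x_4$, the lexicographic algorithm passes through $x_5,x_6,x_1$ and stops at $x^*$. On the other hand, every move in

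$$x_1\xrightarrow{\rm I}x_2\xrightarrow{\rm I}x_3\xrightarrow{\rm II}x_4\xrightarrow{\rm I}x_5\xrightarrow{\rm I}x_6\xrightarrow{\rm II}x_1\tag{5.1}$$

is an adjacent improvement for the player indicated.

The proof of Theorem 1 locates the fault. The highest pair on (5.1) is $z=x_6$, and the preceding move of II starts from $x=x_3$. There II moves out of turn, since I could still improve to $x^*$. This is the only move of the cycle that step 2 forbids.

## 6. A conjecture on cycles

Raghavan and Syed [2003, Section 7] conjectured that, for every game of perfect information and every fixed discount factor, the graph of adjacent improvements has no cycle. The cycle (5.1) shows that the conjecture is false as stated. Failures of this kind are not new: Condon [1993] showed that several natural variants of strategy iteration fail on simple stochastic games.

The conjecture was proposed as a step towards the average reward criterion. Our proof uses $\beta<1$, and we make no claim about that criterion.

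## References

Akian, M. and S. Gaubert [2013]: *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial.* arXiv:1310.4953.

Blackwell, D. [1962]: *Discrete dynamic programming.* Annals of Mathematical Statistics **33**, 719–726.

Bland, R.G. [1977]: *New finite pivoting rules for the simplex method.* Mathematics of Operations Research **2**, 103–107.

Bourque, M. and T.E.S. Raghavan [2014]: *Policy improvement for perfect information additive reward and additive transition stochastic games with discounted and average payoffs.* Journal of Dynamics and Games **1**, 347–361.

Condon, A. [1993]: *On algorithms for simple stochastic games.* In: Advances in Computational Complexity Theory, DIMACS Series **13**, American Mathematical Society.

Denardo, E.V. [1967]: *Contraction mappings in the theory underlying dynamic programming.* SIAM Review **9**, 165–177.

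Hansen, T.D., P.B. Miltersen and U. Zwick [2013]: *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor.* Journal of the ACM **60**(1). Lemma numbers refer to arXiv:1008.0530.

Hoffman, A.J. and R.M. Karp [1966]: *On nonterminating stochastic games.* Management Science **12**, 359–370.

Howard, R.A. [1960]: *Dynamic Programming and Markov Processes.* Wiley, New York.

Kakade, S. and J. Langford [2002]: *Approximately optimal approximate reinforcement learning.* Proceedings of the 19th International Conference on Machine Learning, 267–274.

Mei, S., C. Sun and Y. Ye [2026]: *The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game.* arXiv:2606.29568.

Raghavan, T.E.S. and Z. Syed [2003]: *A policy-improvement type algorithm for solving zero-sum two-person stochastic games of perfect information.* Mathematical Programming, Ser. A **95**, 513–532.

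Rao, S.S., R. Chandrasekaran and K.P.K. Nair [1973]: *Algorithms for discounted stochastic games.* Journal of Optimization Theory and Applications **11**, 627–637.

Shapley, L.S. [1953]: *Stochastic games.* Proceedings of the National Academy of Sciences U.S.A. **39**, 1095–1100.
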